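# Detection with Many Clusters: A Quadratic Law that Survives Margins and Randomisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The FADO algorithm raises a bounded number of false alarms when all normal transactions lie in one ball with a margin, and its bound does not involve the dimension. This paper treats many clusters. Normal transactions lie in $K$ unknown balls of radius $1-\mu$ in $\mathbb R^n$, and the detector pays one alarm for each unit ball that it places. The main result is that, for every margin $\mu\le 1/6$, any detector can be forced to raise $(n^{2-13\mu}+n)/\mathrm{polylog}(n)$ false alarms per cluster. This holds for randomised detectors on streams fixed in advance, even if balls may move for free while keeping their transactions.

Conversely, a deterministic detector raises $O(n^2\log^2 n)$ alarms per cluster with no margin at all, plus essentially one alarm per fault. The optimal number is therefore $n^2$, up to logarithmic factors, whenever $\mu=O(1/\log n)$. In particular, this determines the randomised competitive ratio of online covering and clustering by Euclidean unit balls up to such factors.

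## 1 Introduction

Online learning theory shows that a detector can be given guarantees without a stochastic model of its data (see [1] for a survey). Pelckmans [2] developed this view for unsupervised fault detection. The FADO algorithm of that paper maintains a single ball and moves it after each alarm. Its number of false alarms is bounded in terms of the margin and the distance to the true centre. That paper closes by asking how multiple clusters could be analysed, and why the method copes with enormous dimensions. The present paper shows that these questions are linked: with many clusters, a margin no longer removes the dimension.

We use the vocabulary of [2]. *Transactions* $\mathbf y_1,\mathbf y_2,\ldots\in\mathbb R^n$ arrive one at a time, without labels. A transaction is *normal* if it lies in one of $K$ unknown balls of radius $1-\mu$, the *clusters*, and *faulty* otherwise. The number $\mu\ge0$ is the *margin*. An alarm on a normal transaction is *false*.

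Three lines of earlier work are close to this setting.

The first is *online unit covering*, which is the case of no faults and $\mu=0$. Charikar, Chekuri, Feder and Motwani [3] introduced it and achieved $O(2^n n\log n)$ balls per cluster. Dumitrescu, Ghosh and Tóth [4] improved this to $O(1.321^n)$ and proved a lower bound of $n+1$ for deterministic algorithms. They asked whether there is an exponential, or even a superlinear, lower bound [4, Problem 4].

The second is *online unit clustering* [5], where a ball may move as long as it keeps the points assigned to it. For cubes in place of balls, Dumitrescu and Tóth [6] proved a randomised lower bound of $\Omega(n)$.

The third is *online set cover*. Alon, Awerbuch, Azar, Buchbinder and Naor [7] obtained a competitive ratio equal to a product of two logarithms, and a nearly matching deterministic lower bound. Unconditional randomised lower bounds beyond one logarithm came only recently, from Doron-Arad and Naor [8] and Levin [9]. Those bounds concern abstract set systems. They do not apply to a detector that may centre its balls anywhere and uses a larger radius than the clusters have.

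A convincing lower bound for detection has to allow for three resources.

- *A margin.* It is what makes FADO and the perceptron independent of the dimension. A lower bound that relies on points lying exactly on a boundary says little about such methods.
- *Randomisation.* The adversary might not see the detector's decisions, so the stream should be fixed in advance.
- *Moving centres.* Learning algorithms adjust their centres as data arrive.

Algorithm 1 gives the basic protocol.

> **Algorithm 1: Online detection with unit balls**
>
> Start with no balls. For $t=1,2,\ldots$:
> 1. Receive $\mathbf y_t$.
> 2. If it lies in an open ball, accept it.
> 3. Otherwise raise an alarm and open one unit ball containing it.

Here "open" means placed by the detector; all balls include their boundary. The protocol also accounts for detectors that create or relocate one centre per alarm in any manner, as a direct extension of FADO would. To simulate such a detector, keep every ball it has ever used, together with a ball around each alarmed transaction, and open these when first needed. This at most doubles the number of alarms.

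Write $\rho(n,\mu)$ for the best achievable expected number of false alarms per cluster. We prove, for $0\le\mu\le1/6$ and large $n$, that
$$
c\,\frac{n^{2-13\mu}+n}{\log^{21}n}\ \le\ \rho(n,\mu)\ \le\ C\,n^2\log^2 n .
$$
The lower bound is the main result. Together the bounds answer both parts of the question in [4]. Some restriction on the margin is necessary, since for $\mu\ge1/2$ a ball centred at one transaction covers its whole cluster.

Section 2 gives the formal setup and the proofs. Section 3 concludes and lists what remains open.

## 2 Detection with Many Clusters

Let $m_T$ be the number of alarms on a stream of length $T$. A possibly randomised detector *has ratio* $\rho$ at margin $\mu$ if $\mathbb E\,m_T\le\rho K$ on every fixed stream that can be covered by $K$ balls of radius $1-\mu$.

A *moving-ball detector* instead assigns each transaction irrevocably to a group, so that every group always fits in some unit ball. Its cost $m_T$ is the number of groups. Algorithm 1 is a special case.

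The analysis proceeds in four steps.

1. We give the upper bound (Section 2.1).
2. We build a covering game that costs an online player about $n$ times the optimum. It can be replayed many times with fresh randomness while one offline solution serves all plays (Section 2.2).
3. We turn it into a game of covering points by lines (Section 2.3).
4. We arrange about $n^{1-O(\mu)}$ plays so that a detector cannot reuse its balls between them, and embed everything in $\mathbb R^n$ with a margin (Sections 2.4–2.6).

Throughout, $c,C>0$ denote absolute constants that may change from line to line.

### 2.1 Upper bound, with faults allowed

The notation of this subsection is local to it. Put $\eta=1/(24n)$ and fix a maximal $\eta$-separated set $\mathcal G\subset\mathbb R^n$. Every point $\mathbf y$ is within $\eta$ of a nearest point $e(\mathbf y)\in\mathcal G$. By comparing volumes, a ball of radius 2 contains at most $\Gamma=(97n)^n$ points of $\mathcal G$. For $e\in\mathcal G$ let
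$$\mathcal N(e)=\{z\in\mathcal G:\|z-e\|\le1-\eta\}.$$
A unit ball centred in $\mathcal N(e(\mathbf y))$ contains $\mathbf y$. The first lemma compensates for the absence of a margin.

**Lemma 1.** *For every $\mathbf w\in\mathbb R^n$ there is a random point $z\in\mathcal G$ such that $\Pr[z\in\mathcal N(e(\mathbf y))]\ge3/32$ whenever $\|\mathbf y-\mathbf w\|\le1$.*

*Proof.* Let $s$ be uniform in $\{\pm1\}^n$, and put $z'=\mathbf w+s/(2n)$ and $z=e(z')$. Write $\varrho=\|\mathbf y-\mathbf w\|$. The variable $\langle s,\mathbf y-\mathbf w\rangle$ is symmetric, with second moment $\varrho^2$ and fourth moment at most $3\varrho^4$. By the Paley–Zygmund inequality it is at least $\varrho/2$ with probability at least $3/32$. In that case
$$\|\mathbf y-z'\|^2\le\varrho^2-\frac{\varrho}{2n}+\frac1{4n}\le1-\frac1{4n},$$
by convexity in $\varrho\in[0,1]$. Hence $\|\mathbf y-z'\|\le1-3\eta$, and so $\|e(\mathbf y)-z\|\le1-\eta$. $\square$

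The detector uses the weights and the potential of [7], adapted to an infinite ground set. A randomised reweighting scheme for cubes on integer points appears in [6].

Each $z\in\mathcal G$ has a weight $x_z$, initially $1/\Gamma$. Call $e$ *hit* once a ball has been opened with its centre in $\mathcal N(e)$. Put
$$\lambda(e)=\sum_{z\in\mathcal N(e)}\Big(x_z-\frac1\Gamma\Big),\qquad \Psi=\sum_{e\text{ not hit}}\big(\Gamma^{2\lambda(e)}-1\big),\qquad \theta=\frac1{4\ln\Gamma}.$$
At any time only finitely many terms of $\Psi$ are nonzero.

> **Algorithm 2: Response to an alarm at $\mathbf y_t$**
>
> Let $e=e(\mathbf y_t)$.
> 1. If $\lambda(e)\ge1$, open the ball centred at $e$.
> 2. Otherwise multiply $x_z$ by $1+\theta$ for all $z\in\mathcal N(e)$. Then open the ball centred at a point of $\mathcal N(e)$ that minimises the new value of $\Psi$.

**Theorem 1.** *Suppose that all but $f_T$ transactions lie in $K$ unit balls. Then Algorithm 2 satisfies*
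$$m_T\le\frac{\Gamma}{\Gamma-1}\Big(171\,K n^2\ln^2(97n)+f_T\Big).$$

The faults may have any size and may occur at any time.

*Proof.* At an alarm, $e$ is not hit. So a step of type 1 lowers $\Psi$ by at least $\Gamma^2-1$.

Before a step of type 2, the total weight of $\mathcal N(e)$ is below 2. Suppose the new centre were drawn from $\mathcal N(e)$ in proportion to weight. A point $e'$ whose value $\lambda(e')$ grows by $\delta$ is then hit with probability at least $\delta/(2\theta)=2\delta\ln\Gamma$. It therefore stays unhit with probability at most $\Gamma^{-2\delta}$, and its term in $\Psi$ grows by at most 1 in expectation. At most $\Gamma$ points $e'$ are affected. So the minimising choice raises $\Psi$ by at most $\Gamma$.

Since $\Psi$ starts at zero and stays nonnegative, the number of steps of type 1 is at most $1/(\Gamma-1)$ times the number of type 2.

Faults cause at most $f_T$ steps of type 2. For a cluster with centre $\mathbf w$, take $z$ from Lemma 1. Each step of type 2 caused by this cluster raises $\mathbb E\ln x_z$ by at least $\frac3{32}\ln(1+\theta)\ge\frac3{64}\theta$. Weights never decrease and stay in $[1/\Gamma,3]$. Hence there are at most $64\ln(3\Gamma)/(3\theta)\le171\ln^2\Gamma$ such steps. $\square$

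### 2.2 A covering game that can be replayed

For the rest of the paper, $b$ is a sufficiently large integer and $r=2^b-1$. In the end $r$ will equal $n$ up to logarithmic factors.

Choose a prime $p\in[2b+1,4b+2]$, and put
$$h=\lfloor r/p\rfloor,\qquad Z=\mathbb F_p^{\,2p-2}.$$
Let $\Sigma$ be a vector space over $\mathbb F_p$ with $2h^p\le|\Sigma|<2ph^p$. Its elements are called *symbols*. Put $k=\lceil\log_2|\Sigma|\rceil+2=O(b^2)$.

Fix sets $S_s\subseteq[h]$ of size at most $k$, one for each symbol $s$, such that
$$\text{every } H\subseteq[h]\text{ with }|H|\le h/2\text{ contains } S_s\text{ for fewer than } h\text{ symbols } s.\tag{1}$$
Such sets exist. If each consists of $k$ independent uniform elements, then (1) fails with probability at most $2^h|\Sigma|^h2^{-kh}<1$.

The game is played on a weighted hypergraph with $r$ parts. Each part has one vertex for every *label* in $\Lambda=Z\cup\{*\}$. A label $z\in Z$ has weight $\omega(z)=1$, and $\omega(*)=h|Z|$. Thus each part weighs $W=(h+1)|Z|$. An edge picks one vertex from each part, so it is a word in $\Lambda^r$. A set of vertices *covers* an edge if it contains one of its vertices. Name $ph$ of the parts by the pairs $(i,u)\in\mathbb F_p\times[h]$.

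Edges arrive in *batches* $E(I,a)$. Here $I\subseteq[2p-2]$ has size $p-1$, with indicator vector $\mathbf 1_I\in Z$, and $a$ is a symbol. Call $H\subseteq[h]$ *admissible* for $a$ if $a$ is not a sum $s_1+\dots+s_p$ of symbols with all $S_{s_i}\subseteq H$. The batch has one edge for each $z\in Z$ and each admissible $H$. This edge has

- label $z+i\mathbf 1_I$ in part $(i,u)$, for all $i\in\mathbb F_p$ and $u\notin H$;
- label $*$ in every other part.

An *online strategy* buys vertices irrevocably and must cover each batch before seeing the next.

The construction combines two familiar ideas. One is to enforce a constraint through covering, as in [10]. The other is the local decoding of polynomials along lines (see [11]).

**Lemma 2.**

*(a) For any choice of one symbol $a_I$ per set $I$, there are at most $pk|Z|$ vertices, none labelled $*$, that cover all batches $E(I,a_I)$.*

*(b) Fix $I_1,\ldots,I_h$, and draw $a_1,\ldots,a_h$ independently and uniformly. On the batches $E(I_t,a_t)$, every randomised online strategy buys expected weight at least $h|Z|/8$.*

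*Proof.* (a) Define $g:Z\to\Sigma$ by $g(z)=-\sum_I a_I\prod_{l\in I}z_l$. In $\mathbb F_p$, the sum $\sum_i i^j$ is $0$ for $0\le j<p-1$ and $-1$ for $j=p-1$. On the line $z+i\mathbf 1_I$, only the monomial indexed by $I$ has degree $p-1$ in $i$. Hence
$$\sum_{i\in\mathbb F_p}g(z+i\mathbf 1_I)=a_I .$$
Buy label $z$ in part $(i,u)$ whenever $u\in S_{g(z)}$. Consider the edge $(z,H)$ of $E(I,a_I)$. As $H$ is admissible, some set $S_{g(z+i\mathbf 1_I)}$ has an element $u\notin H$. The edge is covered in part $(i,u)$.

(b) Suppose that the weight bought before batch $E(I,a)$ is below $h|Z|/4$. Then no vertex labelled $*$ has been bought. For $z\in Z$, let $H_z$ be the set of all $u$ such that, for some $i$, label $z+i\mathbf 1_I$ has been bought in part $(i,u)$. Each bought vertex contributes to at most one $H_z$. So at least half of all $z$ have $|H_z|\le h/2$.

For such a $z$, property (1) shows that $H_z$ is admissible for all but $h^p\le|\Sigma|/2$ symbols. So with probability at least $1/2$ the edge $(z,H_z)$ arrives, and it is uncovered. Edges with different $z$ share only vertices labelled $*$, and each of those weighs at least $|Z|$. The batch therefore costs at least $|Z|/4$ in expectation.

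If the final weight reaches $h|Z|/4$ with probability at least $1/2$, we are done. Otherwise each of the $h$ batches starts below that weight with probability at least $1/2$, which again gives $h|Z|/8$. $\square$

There are $\binom{2p-2}{p-1}\ge2^{p-1}\ge r^2$ sets $I$. So the game in (b) can be played $r$ times, while the single cover in (a) serves all plays.

### 2.3 From vertices to lines

Put $Q=2^{rb^2}$. Let $G$ be the set of matrices over $\mathbb F_2$ with $2rb^2$ rows and $b$ columns, so that $|G|=Q^{2b}$. We call these matrices *points*.

- A *line* in direction $v\in\mathbb F_2^b\setminus\{0\}$ is a set $\{y+\lambda v^{\mathsf T}:\lambda\in\mathbb F_2^{2rb^2}\}$.
- A *short line* is a set $\{y+\lambda v^{\mathsf T}:v\in\mathbb F_2^b\}$ with $\lambda\ne0$ fixed.

A line has $Q^2$ points, and each direction has $N=|G|/Q^2$ lines. Two distinct points lie on a common line exactly when their difference has rank one, and that line is then unique. Write $L_v(y)$ for the line through $y$ in direction $v$. We identify the $r$ directions with the $r$ parts of Section 2.2.

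**Lemma 3.** *There is a colouring $\chi:G\to[Q]$ in which every colour occurs between $Q/2$ and $2Q$ times on each line, and fewer than $4b+8$ times on each short line.*

*Proof.* Colour independently and uniformly. By Chernoff's bound, the first condition fails with probability at most $2rNQe^{-Q/8}$. There are at most $Q^{2b+2}$ short lines, each with $2^b\le\sqrt Q$ points. With $j=4b+8$, the second condition fails with probability at most $Q^{2b+2}Q^{j/2}Q^{1-j}=1/Q$. $\square$

Fix such a colouring. Each colour class has at least $NQ/2$ points.

We will give every line $L$ a label $\ell(L)\in\Lambda$. A point then spells the word $\ell(y)=(\ell(L_v(y)))_v$. The *lift* of a batch $E$ to a colour $x$ is the set of points
$$\{y:\chi(y)=x,\ \ell(y)\in E\}.$$
A vertex cover of $E$ gives a cover of the lift by lines. The converse is the difficulty, because a strategy can choose its lines with full knowledge of the labels.

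To handle this, let $V$ be the set of all pairs (line, label), so that $|V|=rN|\Lambda|$. For a colour $x$ and a batch $E$, let $\mathcal H(x,E)$ be the hypergraph on $V$ whose edges are
$$\{(L_v(y),e_v):v\ne0\},\qquad \chi(y)=x,\ e\in E .$$
We say that such an edge *lies at* $y$. This hypergraph does not depend on the labelling. A subset of $V$ is *independent* if it contains no edge.

The next lemma is a container lemma. Its probabilistic proof follows ideas of Campos and Samotij [12] and of Nenadov [13].

**Lemma 4.** *Let $0<\delta,\tau\le1/2$ and $Q\tau^{r-1}\ge1$. Every independent set $J$ of $\mathcal H(x,E)$ has a subset $F$ and a superset $C$ with the following properties.*

1. *$|F|\le2\tau|V|/\delta$.*
2. *$C$ is determined by $x$, $E$ and $F$.*
3. *The fraction of points of colour $x$ at which $C$ contains an edge is at most $6r|\Lambda|\sqrt\delta$.*

*Proof.* Let $X\subseteq V$ contain each element independently with probability $\tau$. Put $\varphi(F)=\Pr[F\cup X\text{ is independent}]$.

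Choose $F\subseteq J$ maximal under inclusion subject to $\varphi(F)\le e^{-\delta|F|}$. The empty set satisfies this condition. As $F$ is independent, $\varphi(F)\ge\Pr[X=\emptyset]\ge e^{-2\tau|V|}$, which gives property 1. Define
$$C=\{s\in V:\varphi(F\cup\{s\})\ge e^{-\delta}\varphi(F)\}.$$
Property 2 is clear, and $J\subseteq C$ by the maximality of $F$.

Let $X'$ have the law of $X$ conditioned on $F\cup X$ being independent. This event is decreasing. By Harris's inequality, $X$ stochastically dominates $X'$, so the two can be coupled with $X'\subseteq X$. For $s\in C$,
$$\Pr[s\in X']=\tau\,\frac{\varphi(F\cup\{s\})}{\varphi(F)}\ge\tau(1-\delta),\qquad\text{so}\qquad\Pr[s\in X\setminus X']\le\tau\delta .$$

Suppose that $C$ contains an edge at $M$ points, and select one such edge at each. A vertex lies in at most $2Q$ selected edges. Two selected edges share at most one vertex, because two points share at most one line.

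Let $d(s)$ count the selected edges that contain $s$ and lie inside $X$. Given $s\in X$, this is a sum of independent indicators with total mean at most $\nu=2Q\tau^{r-1}$. Since $\nu\ge1$, we get $\mathbb E\,d(s)^2\le2\tau\nu^2$.

The set $X'$ is independent, so every selected edge inside $X$ meets $X\setminus X'$. By the Cauchy–Schwarz inequality,
$$M\tau^r\le\sum_{s\in C}\mathbb E\big[\mathbf 1_{s\in X\setminus X'}\,d(s)\big]\le|V|\sqrt{\tau\delta}\,\sqrt{2\tau}\,\nu=2\sqrt{2\delta}\,Q|V|\tau^r .$$
Dividing the resulting bound on $M$ by $NQ/2$ gives property 3. $\square$

**Lemma 5.** *There is a labelling of the lines with the following properties.*

*(a) For any symbols $a_I$, some $2pkN/h$ lines or fewer cover the lifts of all batches $E(I,a_I)$ to all colours.*

*(b) Fix a colour, and present online the lifts of $h$ random batches as in Lemma 2(b). Every randomised strategy that covers them by irrevocably bought lines buys at least $N/40$ lines in expectation.*

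*Proof.* Put
$$\delta=(6r|\Lambda|hW)^{-2},\qquad \eta=(4hr^2|\Lambda|W^2)^{-2},\qquad\tau=\eta\delta/2 .$$
Then $\log(1/\tau)=O(b\log b)$, so $Q\tau^{r-1}\ge1$. Lemma 4 applies, with $|F|\le\eta|V|$.

*Choice of the labelling.* Let $\mathcal B$ be the family of all sets $B=\bigcup_{t=1}^h(V\setminus C_t)$, where the $C_t$ are defined as in Lemma 4 from one colour, any $h$ batches, and any $h$ sets $F_t$ of size at most $\eta|V|$.

There are at most $(e/\eta)^{\eta|V|}\le e^{2\sqrt\eta|V|}$ choices for each $F_t$. There are $2^{O(rb^2)}$ choices for the colour and the batches. Since $2h\sqrt\eta\,|V|=N/(2rW^2)$ and $N\ge Q$, it follows that
$$|\mathcal B|\le\exp\big(N/(rW^2)\big).$$

Label the lines independently, using label $\alpha$ with probability $\omega(\alpha)/W$. For a fixed $B$, Hoeffding's inequality shows that
$$\big|\{L:(L,\ell(L))\in B\}\big|\ \ge\ \frac1W\sum_{(L,\alpha)\in B}\omega(\alpha)-\frac NW\tag{2}$$
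fails with probability at most $\exp(-2N/(rW^2))$. Likewise, a given label $z\in Z$ is used more than $2N/W$ times in a given direction with probability at most $\exp(-2N/W^2)$. By the union bound, some labelling avoids all these events. Fix one.

*Proof of (a).* Take all lines whose direction and label form a vertex of the cover in Lemma 2(a). They cover all lifts. Their number is at most $pk|Z|\cdot2N/W\le2pkN/h$.

*Proof of (b).* We turn a strategy for lines into a strategy for vertices. Let $x$ be the colour, and draw one uniform point $y$ of that colour.

When batch $E_t$ arrives, run the line strategy on its lift. Let $A_t$ be the set of all lines bought so far. Since $A_t$ covers the lift, the set
$$J_t=\{(L,\ell(L)):L\notin A_t\}$$
is independent in $\mathcal H(x,E_t)$. Take $C_t\supseteq J_t$ from Lemma 4. Buy label $\alpha$ in part $v$ whenever $(L_v(y),\alpha)\notin C_t$.

This covers $E_t$ unless $C_t$ contains an edge at $y$. That has probability at most $1/(hW)$, since $C_t$ does not depend on $y$. In that case also buy one whole part, which covers every edge. These repairs have total expected cost at most 1.

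Let $B=\bigcup_t(V\setminus C_t)$. A given line contains $y$ with probability at most $2Q/(NQ/2)=4/N$. Averaged over $y$, the other purchases therefore cost at most
$$\frac4N\sum_{(L,\alpha)\in B}\omega(\alpha).$$
If $(L,\ell(L))\in B$, then this pair lies outside some $J_t$, so $L\in A_h$. By (2), the last display is at most $4W|A_h|/N+4$.

Lemma 2(b) now gives
$$\frac{4W}{N}\,\mathbb E|A_h|+5\ \ge\ \frac{h|Z|}8 .$$
As $W=(h+1)|Z|$ and $b$ is large, $\mathbb E|A_h|\ge N/40$. $\square$

### 2.4 Levels and threads

Lemma 5 provides one factor of about $r$. The second factor comes from playing the game on many colours, which are revealed level by level. The colours are chosen using a coset of a Reed–Solomon code that has many short words. This is the locally dense code idea of Dumer, Micciancio and Sudan [14].

Put $\zeta=1/(6b)$.

**Lemma 6.** *Let $0\le\mu\le1/6$. There exist*

- *an integer $R$ with $\max(1,\,c\,r^{1-13\mu}/b)\le R\le r$;*
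- *disjoint sets of words $Y_1,\ldots,Y_R$, called levels, of a common size $U$ with $RU\le Q$;*
- *a positive multiple $d_1$ of the Hamming distance on these words;*
- *a number $\sigma\ge0$ with $(2+\sigma)/3\le(1-\zeta)(1-\mu)^2$;*

*such that the following hold, where a thread is a set of $d_1$-diameter at most $\sigma$.*

*(a) Distinct words of the same level have $d_1\ge1$.*

*(b) Activate each word independently with probability $1/R$. The expected number of threads needed to cover the active words is at most $U(1+\ln R)/R$.*

*Proof.* If $\mu>1/13$, take $R=U=1$ and $\sigma=0$. This works because $2/3<(5/6)^2$ and $b$ is large.

Now let $\mu\le1/13$. Put $\kappa=12\mu+1/b<1$ and $\sigma=1/(1+\kappa)$. Then
$$\frac{2+\sigma}3=1-\frac{\kappa}{3(1+\kappa)}\le1-\frac\kappa6=1-2\mu-\zeta\le(1-\zeta)(1-\mu)^2 .$$
Choose a prime $q\in[r,2r]$, and put $D=\lfloor q^{1-\kappa}/4\rfloor$ and $R=\lfloor D/b\rfloor$. Since $q^{1/b}\le4$, the bounds on $R$ hold.

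Let $\mathcal C\subset\mathbb F_q^q$ be a Reed–Solomon code of codimension $\lfloor(1+\kappa)D\rfloor$. Its minimum distance exceeds $(1+\kappa)D$. By averaging, some coset $w+\mathcal C$ contains $\Delta$ words of weight exactly $D$, where
$$\Delta\ \ge\ \binom qD\frac{(q-1)^D}{q^{(1+\kappa)D}}\ \ge\ \Big(\frac{q^{1-\kappa}}{2D}\Big)^D\ \ge\ 2^D\ \ge\ R^R .$$
Necessarily $w\notin\mathcal C$. So the sets $Y_j=jw+\mathcal C$ for $j=1,\ldots,R$ are disjoint, and $RU\le q^q\le Q$. Let $d_1$ be the Hamming distance divided by $(1+\kappa)D$. This gives (a).

For $x\in\mathcal C$ and each of the $\Delta$ short words $v$, the set $\{x+jv:1\le j\le R\}$ is a thread with one word in each level. There are $U\Delta$ of these threads. Each word lies on $\Delta$ of them, and those are disjoint apart from that word.

Keep each thread whose words are all active, independently with probability $\pi=R^{R-1}(\ln R)/\Delta\le1$. The expected number kept is $U\Delta R^{-R}\pi=U(\ln R)/R$. A given active word is missed with probability
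$$(1-R^{1-R}\pi)^\Delta\le1/R.$$
The expected number of active words is $U$. Covering each missed word by a singleton therefore adds at most $U/R$ threads in expectation. $\square$

### 2.5 From lines to balls

Identify the words of $Y_1\cup\dots\cup Y_R$ with distinct colours, and discard the points of $G$ that have any other colour. The *level* of a point is the level of its colour. A *piece* $(x,L)$ is the set of points of colour $x$ on the line $L$.

**Lemma 7.** *If $n\ge Crb^5$, there is a map $\Phi$ from the points into $\mathbb R^n$ with the following properties.*

*(a) For every line and every thread, the points of the line whose colours lie in the thread are mapped into a ball of radius $1-\mu$.*

*(b) For every ball of radius $1+\zeta/10$ and every level, the points of that level mapped into the ball are covered by at most $P=O(b^3)$ pieces of that level.*

*Proof.* Define
$$d(y,y')=1-2^{-\operatorname{rank}(y-y')}+\tfrac14\,d_1\big(\chi(y),\chi(y')\big).$$
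The quantity $1-2^{-\operatorname{rank}(y-y')}$ is the fraction of $\xi\in\mathbb F_2^b$ with $y\xi\ne y'\xi$. So $d$ is a weighted Hamming distance. Encoding each coordinate value by its own basis vector makes $d$ a squared Euclidean distance.

By the Johnson–Lindenstrauss lemma [15], any $M$ Euclidean points can be mapped into $O(\zeta^{-2}\log M)$ dimensions so that every squared distance is multiplied by a factor in $[1-\zeta/4,1]$. Here $\log_2|G|=2rb^3$, so $O(rb^5)$ dimensions suffice. After rescaling,
$$(1-\zeta/4)\,s\,d(y,y')\le\|\Phi(y)-\Phi(y')\|^2\le s\,d(y,y'),\qquad s=\frac{8(1-\mu)^2}{2+\sigma}.$$

(a) Any two of these points have $d\le(2+\sigma)/4$. Their images thus have diameter at most $\sqrt2(1-\mu)$. By Jung's theorem, they lie in a ball of radius $1-\mu$.

(b) Call two distinct points of the level *close* if they have the same colour and lie on a common line. If two points are not close, then either their difference has rank at least two, or their colours differ. In both cases $d\ge3/4$, using Lemma 6(a) in the second. Their images then have squared distance at least
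$$\frac34\,(1-\zeta/4)\,s\ \ge\ \frac{2(1-\zeta/4)}{1-\zeta}\ \ge\ 2(1+3\zeta/4).$$

Among points in a ball of radius $\varrho$, the mean squared distance over all ordered pairs, equal pairs included, is at most $2\varrho^2$. Here $\varrho^2\le1+\zeta/4$. So if the ball holds $m$ points of which no two are close, then
$$(1-1/m)(1+3\zeta/4)\le1+\zeta/4 .$$
This gives $m\le m_0:=3/\zeta=18b$.

Take a maximal family of such points in the ball. Every other point of the level in the ball is close to some member $y_0$. It has the colour of $y_0$ and the form $y_0+\lambda v^{\mathsf T}$, with $\lambda,v\neq0$.

For fixed $y_0$, take among these points a maximal family whose $\lambda$'s are distinct and whose $v$'s are distinct. Its pairwise differences have rank two, so it has at most $m_0$ members. Every point of the ball that is close to $y_0$ shares $\lambda$ or $v$ with one of them. It therefore lies on one of $m_0$ lines or one of $m_0$ short lines through $y_0$.

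By Lemma 3, each short line has fewer than $4b+8$ points of the colour of $y_0$. Cover each of these by a piece of its own. In total, $m_0\big(1+m_0+m_0(4b+8)\big)=O(b^3)$ pieces suffice. $\square$

### 2.6 Lower bound in the realisable case

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $0\le\mu\le1/6$. Every randomised moving-ball detector in $\mathbb R^n$ has ratio at least*
$$c\,\frac{n^{2-13\mu}+n}{\log^{21}n}$$
*at margin $\mu$.*

The hard streams contain no faults, so every alarm on them is false. Their distribution does not depend on the detector. For $\mu=O(1/\log n)$ the bound matches Theorem 1 up to logarithmic factors. For any fixed $\mu<1/13$ it is still superlinear.

*Proof.* Take $b$ as large as Lemma 7 permits. Then $b=\Theta(\log n)$ and $r=\Theta(n/b^5)$.

*Removing movement.* We use a standard fact. If a finite set has smallest enclosing ball $B(\mathbf w,\varrho)$ and a finite superset has smallest enclosing ball $B(\mathbf w',\varrho')$, then
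$$\varrho'^2\ge\varrho^2+\|\mathbf w-\mathbf w'\|^2 .$$
This holds because $\mathbf w$ is a convex combination of points of the set at distance $\varrho$ from it.

For each group, record the centre of its smallest enclosing ball when the group is created. Record the current centre again whenever a newly assigned transaction is farther than $1+\zeta/10$ from the last record. Consecutive records are then more than $\zeta/10$ apart. By the fact above, a group has at most $1+100/\zeta^2=O(b^2)$ records.

Open a fixed ball of radius $1+\zeta/10$ at each record. These balls cover the stream online. Their total number $M$ satisfies
$$M\le Cb^2m_T.\tag{3}$$

*The stream.* Assign distinct sets $I_{j,t}$ to the pairs $(j,t)\in[R]\times[h]$. This is possible since $Rh\le r^2$. Draw independent uniform symbols $a_{j,t}$. Independently, activate each colour of each level with probability $1/R$.

The stream runs through the levels $j=1,\ldots,R$, and within each level through the rounds $t=1,\ldots,h$. In round $(j,t)$ it presents, in a fixed order, the images under $\Phi$ of the lifts of $E(I_{j,t},a_{j,t})$ to all active colours of $Y_j$.

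*The number of clusters.* Let $K$ be the least number of balls of radius $1-\mu$ that cover the stream. Pair each line from Lemma 5(a) with each thread from Lemma 6(b). By Lemma 7(a), each pair needs only one ball. Hence
$$\mathbb E K\le\frac{2pkN}{h}\cdot\frac{U(1+\ln R)}R .\tag{4}$$

*The number of balls.* For every ball and every level, fix at most $P$ pieces as in Lemma 7(b), by a rule that depends only on the ball and the level. For $x\in Y_j$, let $A_x$ be the set of lines $L$ such that $(x,L)$ is a piece of some ball opened by the end of level $j$.

Condition on the activations and on the symbols of earlier levels, and let $x$ be active. During level $j$, the set $A_x$ grows online and covers the lifts to $x$ of $h$ fresh random batches. The rest of each round is determined by the same batch, so it reveals nothing about later symbols. Lemma 5(b) applies and gives a conditional expectation of at least $N/40$ for $|A_x|$. Thus
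$$\mathbb E\sum_{x\in Y_j\text{ active}}|A_x|\ \ge\ \frac UR\cdot\frac N{40}.$$

Let $M_j$ be the number of balls opened during level $j$. Each contributes at most $P$ to this sum. The balls opened earlier do not depend on the activations in $Y_j$, so each contributes at most $P/R$ in expectation. Therefore
$$\frac{UN}{40R}\le P\,\mathbb EM_j+\frac PR\,\mathbb EM .$$
Summing over $j$ gives
$$\mathbb EM\ge\frac{UN}{80P}.\tag{5}$$

*Conclusion.* If the detector has ratio $\rho$, then averaging over the stream gives $\mathbb E\,m_T\le\rho\,\mathbb EK$. By (3), (4) and (5),
$$\rho\ \ge\ \frac{c\,hR}{b^2\,P\,p\,k\,(1+\ln R)}\ \ge\ \frac{c\,rR}{b^{10}}\ \ge\ c\,\frac{r^{2-13\mu}+r}{b^{11}} .$$
Substituting $r=\Theta(n/b^5)$ and $b=\Theta(\log n)$ completes the proof. $\square$

## 3 Conclusions

With one cluster, a margin makes the number of false alarms independent of the dimension. With many clusters, this fails for every detector that pays for the unit balls it uses. The optimal number of false alarms per cluster is $n^2$ up to logarithmic factors, and it is attained deterministically. Randomisation, freely moving balls and a margin of order $1/\log n$ together save at most logarithmic factors. A small constant margin lowers the exponent by at most $13\mu$.

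Several questions remain open.

- For fixed $0<\mu\le1/6$, the exponent is only known to lie between $\max(1,2-13\mu)$ and $2$. The logarithmic factors have not been optimised.
- The hard streams use exponentially many clusters. The best dependence on $K$, when $K$ is small, is not determined here.
- Algorithm 2 examines $n^{O(n)}$ candidates per alarm. What polynomial-time detectors can achieve is not addressed.
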